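# Classes of local superefficiency for density estimators in continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the classes of densities over which the marginal density of a strongly mixing process, observed on $[0,T]$, can be estimated with mean integrated square error $O(1/T)$. For densities bounded away from zero, they are exactly the countable unions of doubling sets on which the $L^1$ and $L^2$ distances are equivalent. The answer is the same under geometric mixing and under any slower prescribed integrable mixing rate. It differs from the answer for independent data. Sufficiency holds without any positivity assumption. Under polynomial mixing, the rate $1/T$ over such a class can be combined with the usual nonparametric rates elsewhere, with no logarithmic loss.

*MSC:* 62G07, 62G20, 62M09

*Keywords:* Density estimation, superefficiency, strong mixing, doubling sets, continuous time processes

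## 1 Introduction

We ask over which classes of densities an estimator based on a continuous time sample path can reach the rate $1/T$. Bosq and Blanke (2004) obtained this rate for densities with a finite expansion in a bounded orthonormal system. They assume geometric strong mixing, and their bounds outside this class carry a logarithmic loss. Independent data are treated in Bosq (2002) and Aubin (2006). Our main result replaces their class by a necessary and sufficient condition, and geometric mixing by an arbitrary integrable rate.

In the i.i.d. case, finite metric dimension is known to give the parametric rate (Le Cam, 1973), and countably many models can be combined (Yang, 2000; Biau and Devroye, 2005; Birgé, 2006). Parametric models with dependent data are studied by Chérief-Abdellatif and Alquier (2022) and Lecestre (2023). It turns out that under strong mixing, even geometric, finite dimension is not sufficient. To our knowledge, the additional condition and the resulting characterization are new.

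After the definitions of Section 2, the characterization is stated in Section 3, together with the sharpness of its mixing assumption. Section 4 deals with densities outside the chosen class. In Section 5 we return to finite expansions and compare our bounds with those of Bosq and Blanke. All proofs are in Section 6.

## 2 Notation and assumptions

Let $\mu$ be a σ-finite measure on $(E,\mathcal B)$, where $\mathcal B$ is countably generated. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the norms of $L^2(\mu)$ and $L^1(\mu)$, and $\mathcal D$ for the set of square integrable densities.

A *process* is a measurable, strictly stationary, $E$-valued process $X=(X_t,\ t\in\mathbb R)$ with marginal density $f\in\mathcal D$. Its strong mixing coefficient is
$$\alpha(u)=\sup\{|P(B\cap B')-P(B)P(B')| : B\in\sigma(X_t,t\le0),\ B'\in\sigma(X_t,t\ge u)\}.$$
An *estimator* is a family $(\hat f_T)$ of $L^2(\mu)$-valued statistics of $(X_t,\ 0\le t\le T)$, defined for $T$ large. Its MISE is $\mathrm E\|\hat f_T-f\|^2$. As in Bosq and Blanke (2004), rates are pointwise: the constants in $O(\cdot)$, and those denoted $C$, may depend on the process.

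An *envelope* is a positive, nonincreasing, integrable function $w$ on $[0,\infty)$. We use three assumptions:

- $H(w)$: $\alpha(u)=O(w(u))$.
- $H_\varepsilon$: $\alpha(u)=O(u^{-1-\varepsilon})$, where $0<\varepsilon\le1$.
- GSM: $\alpha(u)=O(e^{-bu})$ for some $b>0$.

Our estimators depend on $w$ or $\varepsilon$, but not on the implied constants. The envelope $w(u)=(2+u)^{-1}\ln^{-2}(2+u)$ covers GSM and every $H_\varepsilon$.

**Definition 2.1** *A set $A\subset\mathcal D$ is* regular *if there are constants $C_A$ and $N_A$ such that*

- $R_1$: *$\|f-g\|\le C_A\|f-g\|_1$ for all $f,g\in A$;*
- $R_2$ (doubling): *for all $r>0$, each ball of radius $2r$ of the metric space $(A,\|\cdot\|_1)$ is covered by $N_A$ balls of radius $r$.*

*A countable union of regular sets is* σ-regular.

Under $R_2$, for fixed $\lambda$, a subset of a ball of radius $\lambda r$ with mutual distances greater than $r$ has bounded cardinality, uniformly in $r$ and in the ball. Conversely, this property for $\lambda=2$ implies $R_2$. Hence doubling passes to subsets, closures and bi-Lipschitz images.

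By $R_1$, the $L^1$-closure of a regular set is contained in $\mathcal D$ and is regular. Since its $L^1$-diameter is at most 2, it is compact in $L^1$ by $R_2$, and then in $L^2$ by $R_1$.

Finally, $(e_j,\ j\ge0)$ is an orthonormal system with $|e_j|\le M$ for all $j$. We denote by $\mathcal F$ the set of densities $f=\sum a_je_j$ in its closed span, and by $\mathcal F_0$ the set of those with finitely many nonzero $a_j$. This system plays no role in Proposition 3.1.

## 3 Classes over which the rate is $1/T$

The following statement is our main result.

**Proposition 3.1** *Let $\mathcal G\subset\mathcal D$.*

*1) If $\mathcal G$ is σ-regular, then for every envelope $w$ there is an estimator such that*
$$\mathrm E\|\hat f_T-f\|^2=O(1/T)\tag{3.1}$$
*for every process that satisfies $H(w)$ and has $f\in\mathcal G$.*

*2) Suppose that $\operatorname{ess\,inf}f>0$ for each $f\in\mathcal G$. If some estimator satisfies (3.1) for every GSM process with $f\in\mathcal G$, then $\mathcal G$ is σ-regular.*

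The class $\mathcal G$ is arbitrary, and the lower bound in 2) need not be uniform in $f$. No irregularity of the sample paths is required, unlike in Comte and Merlevède (2005).

**Example 3.1** The densities of a finite dimensional subspace of $L^2(\mu)$ form a regular set, because the two norms are equivalent on their span. So $\mathcal F_0$ is σ-regular, and this remains true for an unbounded orthonormal system.

**Example 3.2** Let $\theta\mapsto f_\theta$ be a $C^1$ family of densities, from an open subset of $\mathbb R^p$ into $L^1\cap L^2$, with linearly independent partial derivatives. Near each point, both $\|f_\theta-f_{\theta'}\|$ and $\|f_\theta-f_{\theta'}\|_1$ are comparable to $|\theta-\theta'|$. Countable unions of such families are therefore σ-regular. One instance is the class of all finite normal mixtures on $\mathbb R$, with unknown order, weights, means and variances: it suffices to write each mixture with positive weights and distinct components.

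**Example 3.3** On $[0,1]$, let $f_\theta=\frac12+\mathbf 1_{[\theta,\theta+1/2]}$, $0\le\theta\le\frac12$. Then
$$\|f_\theta-f_{\theta'}\|^2=\|f_\theta-f_{\theta'}\|_1=2|\theta-\theta'|.$$
This family is doubling, and the $L^2$ and Hellinger distances are equivalent on it. The rate $1/n$ is thus attainable from $n$ independent observations (Birgé, 2006). However, every subset satisfying $R_1$ is finite. Hence *no estimator has the rate $1/T$ over this one-parameter family for all GSM processes.*

In part 1) the envelope is arbitrary, but it is fixed in advance. This cannot be avoided.

**Proposition 3.2** *Let $\mu$ be Lebesgue measure on $[0,1]$. Suppose that $\mathcal G$ contains the uniform density and bounded densities of arbitrarily large $L^2$-norm. Then for every estimator there is a process with $f\in\mathcal G$ and $\int_0^\infty\alpha(u)\,du<\infty$ for which (3.1) fails.*

The Fejér kernels show that this applies to $\mathcal F_0$ for the trigonometric system. Under their weaker assumption $H_1$, Bosq and Blanke obtain only $O(T^{\beta-1})$, $\beta>0$, over $\mathcal F_0$. By Proposition 3.2, no estimator reaches $1/T$ for all the processes allowed by that assumption.

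## 4 Asymptotic behaviour outside the class

Under $H_\varepsilon$, superefficiency over any σ-regular class is compatible with adaptation to the smoothness of $f$.

**Proposition 4.1** *Let $\mathcal G\subset\mathcal F$ be σ-regular and $0<\varepsilon\le1$. There is one estimator whose MISE, for every process that satisfies $H_\varepsilon$ and has $f\in\mathcal F$, is*

*1) $O(1/T)$ if $f\in\mathcal G\cup\mathcal F_0$;*

*2) $O(T^{-2s/(2s+1)})$ if $\sum_{j>k}a_j^2=O(k^{-2s})$, whatever $s>0$;*

*3) $O((\ln T)^{1/s}/T)$ if $\sum_{j>k}a_j^2=O(e^{-ck^s})$, whatever $c,s>0$;*

*4) $o(1)$ in all cases.*

The rates in 2) and 3) are the classical ones for independent data and known smoothness. The adaptive bounds under strong mixing of Comte and Merlevède (2002) and of Ammous, Dedecker and Duval (2023) need much faster mixing and lose a logarithmic factor. The sharp oracle inequalities of Lerasle (2011) concern β- and τ-mixing sequences. They assume an oracle risk of order at least $(\ln n)^8/n$, which excludes case 1).

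## 5 Comparison with the truncated projection estimator

When the chosen class is $\mathcal F_0$, we can give a rate at every $f\in\mathcal F$ and an exact constant over $\mathcal F_0$. Put
$$R_T(f)=\min_{k\ge0}\Big(\frac{k+1}T+\sum_{j>k}a_j^2\Big),\qquad \hat a_{jT}=\frac1T\int_0^Te_j(X_t)\,dt,\qquad f_{T,J}=\sum_{j\in J}\hat a_{jT}e_j,$$
and $J(f)=\{j:a_j\ne0\}$.

**Proposition 5.1** *Let $0<\varepsilon\le1$, $v_T\to\infty$ and $v_T/T\to0$. There are estimators $\tilde f_T$ and $f_T^*$ such that, under $H_\varepsilon$:*

*1) for all $f\in\mathcal F$,*
$$\mathrm E\|\tilde f_T-f\|^2=O(R_T(f)),\qquad \mathrm E\|f^*_T-f\|^2=O(R_T(f)+v_T/T);$$

*2) for all $f\in\mathcal F_0$, $T\,\mathrm E\|f_T^*-f_{T,J(f)}\|^2\to0$, and consequently*
$$T\,\mathrm E\|f^*_T-f\|^2\to2\sum_{j\in J(f)}\int_0^\infty\operatorname{Cov}(e_j(X_0),e_j(X_u))\,du.\tag{5.1}$$

Under GSM, Proposition 3.2 of Bosq and Blanke gives the same limit with the sum extended to all $j\le\max J(f)$. Each term is a limit of variances, so (5.1) is never larger. In particular, their comparison with the local time estimator remains valid for $f_T^*$.

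Outside $\mathcal F_0$, their bound (4.9) is never of smaller order than $R_T(f)$. With $v_T=\ln T$, their two examples give:

| Coefficients | Their bound, under GSM | $f_T^*$, under $H_\varepsilon$ |
|---|---|---|
| $\lvert a_j\rvert\asymp\rho^j$, $0<\rho<1$ | $\ln T\,\ln\ln T/T$ | $\ln T/T$ |
| $\lvert a_j\rvert\asymp j^{-\eta}$, $\eta>\frac12$ | $(\ln T\,\ln\ln T/T)^{1-1/(2\eta)}$ | $T^{-(1-1/(2\eta))}$ |

## 6 Proofs

Put $\mu_T(\varphi)=\frac1T\int_0^T\varphi(X_t)\,dt$ and $\nu_T(\varphi)=\mu_T(\varphi)-\int\varphi f\,d\mu$. The covariance inequality $|\operatorname{Cov}(\varphi(X_0),\varphi(X_u))|\le4\|\varphi\|_\infty^2\alpha(u)$ gives
$$\mathrm E\,\nu_T(\varphi)^2\le\frac{8\|\varphi\|^2_\infty}{T}\int_0^\infty\alpha(u)\,du.\tag{6.1}$$

Let $0<\gamma\le1$, let $Y_T\ge0$ be random and $r_T\ge1/T$ deterministic. We write $Y_T=O_\gamma(r_T)$ if, for some $C$ and all large $T$,
$$P(Y_T>xr_T)\le C(x^{-\gamma}+T^{-\gamma})\quad\text{for all }x\ge1.$$
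This property follows from $\mathrm EY_T=O(r_T)$. It is stable under finite sums, constant multiples, and modifications on events of probability $O(T^{-\gamma})$.

### 6.1 Proof of Proposition 3.1, part 1

The first lemma turns such a tail bound into a bound on the MISE. It uses the majority rule of Nemirovsky and Yudin (1983). Related rules for mixing data appear in Lerasle and Oliveira (2011) and Lovas and Tukora (2026).

**Lemma 6.1** *Let $(h_T)$ be an estimator, $w$ an envelope, $q=\lceil2/\gamma\rceil$ and $S=T/(4q)$. There is an estimator $\tilde h_T$ with the following property. Whenever $H(w)$ holds and $\|h_T-f\|^2=O_\gamma(r_T)$ for some $(r_T)$,*
$$\mathrm E\big(\|\tilde h_T-f\|^2-9yr_S\big)_+\le Cr_S/y+o(1/T),\quad\text{uniformly in }y\ge1.\tag{6.2}$$
*In particular, its MISE is $O(r_S)$.*

*Proof.* Compute $h_S$ on each of the intervals $[2iS,(2i+1)S]$, $0\le i\le2q-2$. For each of the $2q-1$ resulting points, consider the smallest closed ball centred there that contains $q$ of them, counted with multiplicity. Select a point whose ball is smallest. Let $\tilde h_T$ be its projection on the ball of $L^2(\mu)$ with centre 0 and radius $b_S$, where
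$$b_S^2=\min\{\ln S,(Sw(S))^{-1/2}\}.$$
Since $w$ is monotone and integrable, $Sw(S)\to0$. Thus $b_S\ge\|f\|$ for $T$ large. The projection then does not increase the error, and $\|\tilde h_T-f\|^2\le4b_S^2$.

Suppose that $q$ of the points are within $t$ of $f$. The selected ball then has radius at most $2t$ and contains one of these $q$ points, so $\|\tilde h_T-f\|\le3t$.

For events attached to $q$ different intervals, the probability of their intersection exceeds the product of their probabilities by at most $q\alpha(S)$. A union bound over the sets of $q$ intervals, with $q\gamma\ge2$, gives
$$P(\|\tilde h_T-f\|^2>9xr_S)\le C(x^{-2}+S^{-2}+w(S)),\qquad x\ge1.$$
Integrate this tail between the levels $9yr_S$ and $4b_S^2$. As $b_S^2(S^{-2}+w(S))=o(1/S)$, we obtain (6.2). □

Now let $A_1,A_2,\dots$ be nonempty, closed, regular sets. Put $m(f)=\inf\{m:f\in A_m\}$, with $\inf\emptyset=\infty$, and fix integers $m_T\to\infty$.

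**Lemma 6.2** *There are statistics $\hat m_T\in\{1,\dots,m_T\}\cup\{\infty\}$ and $\hat g_T$, with $\hat g_T\in A_{\hat m_T}$ if $\hat m_T<\infty$ and $\hat g_T=0$ otherwise, such that for every process with $\int\alpha<\infty$:*

*a) for each fixed $i$, $P(\hat m_T\wedge i\ne m(f)\wedge i)=O(T^{-1/2})$;*

*b) if $m(f)<\infty$, then $\|\hat g_T-f\|^2=O_{1/2}(1/T)$.*

*Proof.* We first treat a single set $A=A_m$. We apply the minimum distance rule of Yatracos (1985) along finer and finer local nets. A descent of this kind is used, with likelihoods, by Shrotriya and Neykov (2022).

For a finite list $L$ of densities, set
$$\Phi(L)=\{\operatorname{sign}(g-g'):g,g'\in L\},\qquad\Delta(L)=\max_{\varphi\in\Phi(L)}|\nu_T(\varphi)|.$$
The rule selects $g\in L$ minimizing $\Gamma(g)=\max_{\varphi\in\Phi(L)}|\int\varphi g\,d\mu-\mu_T(\varphi)|$. For any $g'\in L$ we have $\|g-g'\|_1\le2\Gamma(g')\le2\|g'-f\|_1+2\Delta(L)$. Hence
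$$\|g-f\|_1\le3\min_{g'\in L}\|g'-f\|_1+2\Delta(L).\tag{6.3}$$

Let $\mathcal N_j$ be a maximal subset of $A$ with mutual $L^1$-distances greater than $2^{-j}$. Start from any $g_0\in A$. For $j\ge1$, let $g_j$ be selected by the rule in the nonempty finite list
$$L_j=\{g\in\mathcal N_j:\|g-g_{j-1}\|_1\le9\cdot2^{-j}\}.$$
The sequence converges to some $\hat g^A\in A$, and $\|\hat g^A-g_j\|_1\le9\cdot2^{-j}$.

Suppose that $f\in A$. By $R_2$, the deterministic lists $L_j^*=\{g\in\mathcal N_j:\|g-f\|_1\le17\cdot2^{-j}\}$ have bounded cardinality. If $\|g_{j-1}-f\|_1\le4\cdot2^{-(j-1)}$, which is true for $j=1$, then $L_j\subset L_j^*$ and $L_j$ contains a point within $2^{-j}$ of $f$. If also $\Delta(L_j^*)\le2^{-j-1}$, then (6.3) gives $\|g_j-f\|_1\le4\cdot2^{-j}$. By induction and (6.1),
$$P(\|\hat g^A-f\|_1>13\cdot2^{-j})\le\sum_{i=1}^jP(\Delta(L_i^*)>2^{-i-1})\le C4^j/T.$$
With $R_1$, this yields
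$$P(\|\hat g^A-f\|^2>x/T)\le C/x,\qquad x>0.\tag{6.4}$$

Next we select the first set compatible with the data, an idea found in Dembo and Peres (1994). Let $(B_i)_{i\ge1}$ enumerate a countable algebra generating $\mathcal B$. Then $d(Q,Q')=\sum_i2^{-i}|Q(B_i)-Q'(B_i)|$ is a distance between probability measures, dominated on densities by the $L^1$-distance. By compactness, $d(f,A_m)>0$ when $f\notin A_m$. Define
$$\hat m_T=\inf\{m\le m_T:d(\mu_T,A_m)\le T^{-1/4}\},$$
and $\hat g_T=\hat g^{A}$ with $A=A_{\hat m_T}$ when $\hat m_T<\infty$.

By (6.1), the event $d(\mu_T,f)\le T^{-1/4}$ has probability $1-O(T^{-1/2})$. On it, for $T$ large, an index $m\le i$ passes the test exactly when $f\in A_m$. This proves a). Statement b) follows from (6.4) and from a) with $i=m(f)+1$. □

To prove part 1), cover $\mathcal G$ by closed regular sets and apply Lemma 6.1 to $\hat g_T$, with $\gamma=1/2$. □

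### 6.2 Proof of Proposition 3.1, part 2

If $\mathcal G\ne\emptyset$ then $\mu$ is finite, and after rescaling we may assume $\mu(E)=1$. We use chains with state-dependent holding times, a familiar source of examples for strong mixing (cf. Doukhan, Massart and Rio, 1994).

*Step 1: a family of GSM processes.* Consider the measurable functions $\tau:E\to\{1,2,\dots\}$ with $e^\tau\in L^2(\mu)$, modulo null sets. Under the distance $\|e^\tau-e^{\tau'}\|$ they form a complete separable space, and
$$\mu(\tau\ne\tau')\le\|e^\tau-e^{\tau'}\|^2.$$
The subset $\mathcal T=\{\tau:\mu(\tau=1)>1/2\}$ is open. It is therefore a Baire space with a countable base.

For $f\in\mathcal G$ and $\tau\in\mathcal T$, put $c_f=\int f/\tau\,d\mu$ and $p_f=f/(c_f\tau)$. Define a Markov kernel $K$ on $\{(x,i):1\le i\le\tau(x)\}$ as follows. From $(x,i)$ with $i>1$, the chain moves to $(x,i-1)$. From $(x,1)$, it moves to $(\xi,\tau(\xi))$, where $\xi$ has density $p_f$. The probability
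$$\pi(dx,i)=f(x)\tau(x)^{-1}\mu(dx)$$
is invariant, and its first marginal has density $f$.

The set $\{i=1\}$ is an atom, reached from every state. The chain is aperiodic because $P(\tau(\xi)=1)>0$. For $V(x,i)=e^i$, the Cauchy–Schwarz inequality gives $\pi(V)<\infty$ and
$$KV\le e^{-1}V+b\mathbf 1_{\{i=1\}},\qquad b=\int e^\tau p_f\,d\mu<\infty.$$
Under these conditions the geometric ergodic theorem (Meyn and Tweedie, 1993, Theorem 15.0.1) states that $\|K^k(z,\cdot)-\pi\|_{TV}\le CV(z)\rho^k$ for some $\rho<1$.

Let the stationary chain move at the points of an independent Poisson process of rate 1, and let $X$ be its first coordinate. Averaging over the number of moves and using the Markov property, we get $\alpha(u)\le C\pi(V)e^{-(1-\rho)u}$. So $X$ is a GSM process with density $f$. Denote its law on $[0,T]$ by $P^T_{f,\tau}$.

*Step 2: comparison of these laws.* The path on $[0,T]$ is a function, depending on $\tau$ but not on $f$, of the following objects:

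- the Poisson points in $[0,T]$;
- the initial position, with density $f$;
- an independent uniform variable, which fixes the initial counter $i$;
- one independent draw from $p_f$ for each Poisson point, whether used or not.

The Kullback–Leibler divergence therefore satisfies
$$\mathrm{KL}(P^T_{f,\tau},P^T_{g,\tau})\le\mathrm{KL}(f,g)+T\,\mathrm{KL}(p_f,p_g).$$
The function $\ell(a,b)=a\ln(a/b)-a+b$ satisfies $0\le\ell(a,b)\le(a-b)^2/b$, and
$$\int\ell(f/\tau,g/\tau)\,d\mu=c_f\,\mathrm{KL}(p_f,p_g)+\ell(c_f,c_g).$$
If $f,g\ge1/n$, then $c_f\ge1/(2n)$, and we obtain
$$\mathrm{KL}(P^T_{f,\tau},P^T_{g,\tau})\le n\|f-g\|^2+2n^2T\int\frac{(f-g)^2}{\tau}\,d\mu.\tag{6.5}$$

Now fix $f$ and $T$, and let $\tau_k\to\tau$. Then $\mu(\tau_k\ne\tau)\to0$, and the corresponding densities $p_f$ converge in $L^1$. The objects listed above can thus be coupled so that, with probability tending to 1, they coincide and all positions fall in $\{\tau_k=\tau\}$. Hence $\tau\mapsto P^T_{f,\tau}$ is continuous in total variation. By truncation of the loss, the MISE $\mathcal R_T(f,\tau)$ of the given estimator is lower semicontinuous in $\tau$.

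*Step 3: decomposition of $\mathcal G$.* For $f\in\mathcal G$, the sets
$$\{\tau\in\mathcal T:T\mathcal R_T(f,\tau)\le n\text{ for all }T\ge n\},\qquad n\ge1,$$
are closed and increasing. By hypothesis they cover $\mathcal T$, so by Baire's theorem one of them has an interior point. Hence $\mathcal G$ is the union of the sets
$$A(n,\mathcal U)=\{f\in\mathcal G: f\ge1/n,\ \ T\mathcal R_T(f,\tau)\le n\text{ for all }T\ge n,\ \tau\in\mathcal U\},$$
where $n\ge1$ and $\mathcal U$ runs over a countable base of nonempty open sets.

Since $L^2(\mu)$ is separable, each $A(n,\mathcal U)$ splits into countably many pieces of $L^2$-diameter at most $(2n)^{-1/2}$. Let $A$ be such a piece, and fix $\tau_0\in\mathcal U$. It remains to show that $A$ is regular.

*Step 4: condition $R_1$.* Let $f\ne g$ belong to $A$. Put $h=f-g$ and $T=32n/\|h\|^2\ge n$, and take $\tau\in\mathcal U$. By Markov's inequality, the event $\|\hat f_T-f\|<\|h\|/2$ has probability at least $7/8$ under $P^T_{f,\tau}$ and at most $1/8$ under $P^T_{g,\tau}$. By Pinsker's inequality, the left side of (6.5) exceeds 1. Since $n\|h\|^2\le1/2$, it follows that, with $L=256n^3$,
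$$\int\frac{h^2}{\tau}\,d\mu\ge\frac2L\|h\|^2\quad\text{for all }\tau\in\mathcal U.\tag{6.6}$$

For $B\in\mathcal B$ put $\tau_B=\max(\tau_0,L\mathbf 1_B)$. Then $\|e^{\tau_B}-e^{\tau_0}\|\le e^L\mu(B)^{1/2}$. So there is $\eta>0$, independent of $f$ and $g$, such that $\mu(B)\le\eta$ implies $\tau_B\in\mathcal U$. The set $B=\{|h|>\|h\|_1/\eta\}$ has measure at most $\eta$, and (6.6) gives
$$\frac2L\|h\|^2\le\frac1L\int_Bh^2d\mu+\int_{B^c}h^2d\mu\le\frac1L\|h\|^2+\frac1\eta\|h\|_1^2.$$
This is $R_1$, with $C_A=(L/\eta)^{1/2}$.

*Step 5: condition $R_2$.* As $\|\cdot\|_1\le\|\cdot\|$, the two distances are equivalent on $A$. It therefore suffices to prove doubling for the $L^2$-distance.

Let $f_1,\dots,f_N\in A$, $N\ge2$, have mutual distances in $(r,4r]$, and put $T=32n/r^2\ge n$. Under $P^T_{f_i,\tau_0}$, the point of the list nearest to $\hat f_T$ is $f_i$ with probability at least $7/8$. By (6.5), the mutual divergences of these laws are at most $\frac12+1024n^3$. Fano's inequality gives
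$$\tfrac78\ln N\le\ln2+\tfrac12+1024n^3.$$
This bound does not depend on $r$, so $R_2$ holds. □

### 6.3 Proof of Proposition 3.2

Let $(U_t)$ take a new independent uniform value at each point of a Poisson process of rate 1. For a density $g$ with quantile function $Q_g$, the process $X^g_t=Q_g(U_t)$ is GSM with density $g$.

Choose bounded $g_n\in\mathcal G$ with $\|g_n-1\|^2\ge8^n$. We may assume that (3.1) holds for each $X^{g_n}$, since otherwise we are done. We can then choose increasing times $T_n\ge\max(n,\|g_n\|_\infty)$ such that
$$\mathrm E\|\hat f_{T_n}-1\|^2\ge8^n/2\quad\text{when }X^{g_n}\text{ is observed}.$$

Put $p_n=4^{-n}/T_n$. Let $I^{(n)}$ take a new independent Bernoulli($p_n$) value at each point of a Poisson process of rate $1/T_n$. The processes $U,I^{(1)},I^{(2)},\dots$ are taken independent. The probability that $I^{(n)}$ takes the value 1 in a given interval of length $t$ is at most $p_n(1+t/T_n)$. So, almost surely, only finitely many of them do so in each bounded interval.

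Let $J_t$ be the largest $n$ with $I_t^{(n)}=1$, or 0 if there is none, and put $\pi_n=P(J_0=n)$. Since $\sum_{n\ge1}\pi_ng_n\le1/3$, the function $g_0=(1-\sum_{n\ge1}\pi_ng_n)/\pi_0$ is a density. The stationary process $X_t=Q_{g_{J_t}}(U_t)$ has the uniform density.

Strong mixing coefficients are subadditive over independent components (Bradley, 2005, Theorem 5.1). Hence
$$\alpha(u)\le e^{-u}+2\sum_np_ne^{-u/T_n},$$
which is integrable because $\sum p_nT_n<\infty$.

The event $\{J_t=n\text{ for all }t\in[0,T_n]\}$ is independent of $U$. Its probability is at least $p_ne^{-1}(1-2\sum_{l>n}p_l)\ge p_n/(2e)$. On this event $X=X^{g_n}$ on $[0,T_n]$. Therefore
$$T_n\,\mathrm E\|\hat f_{T_n}-1\|^2\ge2^n/(4e)\to\infty.\qquad\square$$

### 6.4 Proof of Proposition 4.1

We correct a pilot estimator on dyadic blocks of coefficients. Grouping coefficients to avoid logarithmic losses is classical, see Hall, Kerkyacharian and Picard (1998). Here each block is corrected only within a random subspace of dimension at most two, so that second moments suffice.

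Put $\delta=\varepsilon/8$ and $\gamma=\delta/2$. For $l\ge0$, let $\Pi_l$ be the orthogonal projector on the span of the $2^l$ functions $e_j$ with $2^l-1\le j\le2^{l+1}-2$. Let $\theta_l=\Pi_lf$. Let $Z_l=\theta_l+\xi_l$ and $Z_l'=\theta_l+\xi'_l$ be its empirical versions, computed on $[0,T]$ and $[2T,3T]$ respectively. By (6.1),
$$\mathrm E\|\xi_l\|^2=\mathrm E\|\xi'_l\|^2\le C2^l/T.\tag{6.7}$$
Set $\rho_l^2=2^{l(1-\delta)}/T$ and $\Lambda=\{l:\rho_l\le1\}$.

Let $g$ be a pilot estimator based on $[0,T]$, with values in the closed span of $(e_j)$. For $l\in\Lambda$, let $Q_l$ be the orthogonal projector on the span of $\Pi_lg$ and $Z_l$. Let $h^{(l)}$ be the point nearest to $\Pi_lg$ in the closed ball with centre $Q_lZ'_l$ and radius $\rho_l$. For $l\notin\Lambda$, put $h^{(l)}=\Pi_lg$. Finally set $h_T=\sum_lh^{(l)}$ and $d_l=\|\Pi_l(g-f)\|$.

**Lemma 6.3** *If $H_\varepsilon$ holds and $f\in\mathcal F$, then*
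$$\|h_T-f\|^2\le\sum_{l\in\Lambda}\min(\|\theta_l\|^2,\|\xi_l\|^2,d_l^2)+8\sum_{l\in\Lambda}\min(d_l^2,\rho_l^2)+\sum_{l\notin\Lambda}d_l^2+Y_T,\tag{6.8}$$
*where $Y_T=O_\gamma(1/T)$.*

*Proof.* Let $l\in\Lambda$. As $h^{(l)}$ lies in the range of $Q_l$,
$$\|h^{(l)}-\theta_l\|^2=\|\theta_l-Q_l\theta_l\|^2+\|h^{(l)}-Q_l\theta_l\|^2.$$
This range contains $0$, $Z_l$ and $\Pi_lg$, so the first term is at most $\min(\|\theta_l\|^2,\|\xi_l\|^2,d_l^2)$.

The distance from $Q_l\theta_l$ to the ball is $t_l=(\|Q_l\xi_l'\|-\rho_l)_+$. Projection on the ball is 1-Lipschitz, and $\|\Pi_lg-Q_l\theta_l\|\le d_l$. Hence
$$\|h^{(l)}-Q_l\theta_l\|\le\min(d_l,2\rho_l)+t_l.$$
This gives (6.8) with $Y_T=2\sum_{l\in\Lambda}t_l^2$. We now bound $P(t_l>0)$.

Let $\varphi$ be a unit vector in the range of $\Pi_l$. Then $\|\varphi\|_\infty\le M2^{l/2}$ and $\mathrm E\varphi(X_0)^2\le\|f\|M2^{l/2}$. Bound $|\operatorname{Cov}(\varphi(X_0),\varphi(X_u))|$ by this second moment for $u\le2^{l/4}$, and by $4M^22^l\alpha(u)$ otherwise. This gives
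$$T\,\mathrm E\langle\xi'_l,\varphi\rangle^2\le C(2^{3l/4}+2^{l(1-\varepsilon/4)})\le C2^{l(1-2\delta)}.\tag{6.9}$$

To handle the randomness of $Q_l$, we use a weak form of an inequality of Dehling and Philipp (1982). Let $U,V$ be random vectors in a Euclidean space, with norms bounded by $a$ and $b$. If the σ-algebras they generate have mixing coefficient at most $\alpha$, then
$$|\mathrm E\langle U,V\rangle-\langle\mathrm EU,\mathrm EV\rangle|\le C_0\,\alpha^{1/2}ab,\tag{6.10}$$
where $C_0$ is absolute. Indeed, the difference on the left is the average of $\operatorname{Cov}(\langle G,U\rangle,\langle G,V\rangle)$ over a standard Gaussian vector $G$. For fixed $G$, Davydov's inequality bounds this covariance by an absolute multiple of $\alpha^{1/2}$ times the product of the two $L^4(P)$-norms. By Hölder's inequality, the average of this product is at most $\sqrt3\,ab$.

Put $\zeta=\xi_l'\mathbf 1\{\|\xi'_l\|^2\le2^lT^{-3/4}\}$. By (6.7), $P(\zeta\ne\xi'_l)\le CT^{-1/4}$. Apply (6.10), with the Hilbert–Schmidt norm, to $U=Q_l$ and $V=\zeta\otimes\zeta$. Here $a=\sqrt2$, $b=2^lT^{-3/4}$ and $\alpha=\alpha(T)\le C/T$. The operator $\mathrm EQ_l$ is positive with trace at most 2, and (6.9) bounds the eigenvalues of $\mathrm EV$. Therefore
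$$\mathrm E\|Q_l\zeta\|^2\le C\big(2^{l(1-2\delta)}T^{-1}+2^lT^{-5/4}\big).$$
By Markov's inequality,
$$P(t_l>0)\le C\big(2^{-l\delta}+2^{l\delta}T^{-1/4}\big).$$

For $l\in\Lambda$ we have $2^{l\delta}\le T^{\delta/(1-\delta)}\le T^{1/7}$. Let $x\ge1$. Outside an event of probability at most $C(x^{-\delta/2}+T^{-3/28})$, all the $t_l$ with $l\in\Lambda$ and $2^l>\sqrt x$ vanish. By (6.7), the remaining terms of $Y_T$ have total mean at most $C\sqrt x/T$. Their sum thus exceeds $x/T$ with probability at most $Cx^{-1/2}$. As $\gamma\le1/16<3/28$, the lemma follows. □

The blocks that meet $\{0,\dots,k\}$ have total size at most $2(k+1)$. Consequently
$$\sum_l\min(\|\theta_l\|^2,2^l/T)\le2R_T(f),\tag{6.11}$$
and the first sum in (6.8) has mean $O(R_T(f))$.

*Choice of the pilot.* Cover $\mathcal G\cup\mathcal F_0$ by nonempty closed regular sets $A_m\subset\mathcal F$. They are compact in $L^2$, so we can let $m_T\to\infty$ slowly enough that
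$$\sup\Big\{\sum_{2^l>\sqrt T}\|\Pi_lg'\|^2:g'\in A_1\cup\dots\cup A_{m_T}\Big\}\to0.\tag{6.12}$$
Take $\hat m_T$ and $\hat g_T$ from Lemma 6.2.

Enumerate as $\beta^{(1)},\beta^{(2)},\dots$ all sequences of the forms $\beta_l=n2^{-ls'}$ and $\beta_l=n\exp(-2^{ls'})$, with $n$ a positive integer and $s'$ a positive rational. Say that $f$ *obeys* $\beta$ if $\|\theta_l\|\le\beta_l$ for all $l$. Say that $\beta$ is *accepted* if $\|Z_l\|\le\beta_l+T^{-1/4}$ whenever $2^l\le T^{1/4}$.

By (6.7), $\sum_{2^l\le T^{1/4}}\|\xi_l\|^2\le T^{-1/2}$ with probability $1-O(T^{-1/4})$. On this event, for fixed $i$ and large $T$, $\beta^{(i)}$ is accepted exactly when $f$ obeys it.

If $\hat m_T=\infty$, put $g=0$. Otherwise let $\Pi_lg$ be the projection of $\Pi_l\hat g_T$ on the ball with centre 0 and radius
$$\inf\{\beta^{(i)}_l:i\le\hat m_T,\ \beta^{(i)}\text{ is accepted}\},\qquad\inf\emptyset=\infty.$$
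The statistic $h_T$ uses $[0,3T]$, and our estimator is obtained by applying Lemma 6.1 to $(h_{T/3})$, with $w(u)=(1+u)^{-1-\varepsilon}$. The announced rates keep their order when $T$ is divided by a constant. So it suffices to prove $\|h_T-f\|^2=O_\gamma(r_T)$ for each of these rates $r_T$.

*Case $m(f)<\infty$.* With probability $1-O(T^{-1/4})$, we have $\hat m_T=m(f)$ and $f$ obeys every sequence used to define $g$. Then $\|g-f\|\le\|\hat g_T-f\|$, and (6.8) gives
$$\|h_T-f\|^2\le9\|\hat g_T-f\|^2+Y_T.$$
Thus $\|h_T-f\|^2=O_\gamma(1/T)$. This proves 1), and also 2) to 4) for such $f$.

*Case $m(f)=\infty$.* Suppose that $f$ obeys $\beta=\beta^{(i)}$. With probability $1-O(T^{-1/4})$, we have $\hat m_T\ge i$ and $\beta$ is accepted. Then $d_l\le2\beta_l$ for all $l$. Since $\beta$ is bounded and $\rho_l>1$ outside $\Lambda$, (6.8) and (6.11) give
$$\|h_T-f\|^2=O_\gamma(R_T(f)+\psi_T),\qquad\psi_T=\sum_l\min\big(\beta_l^2,2^{l(1-\delta)}/T\big).$$
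In 2) and 3), $R_T(f)$ is at most of the announced order. Choose a rational $s'\in((1-\delta)s,s)$.

In 2), $f$ obeys $\beta_l=n2^{-ls'}$ for some $n$, and
$$\psi_T=O(T^{-2s'/(2s'+1-\delta)})=O(T^{-2s/(2s+1)}).$$
In 3), $f$ obeys $\beta_l=n\exp(-2^{ls'})$ for some $n$, and
$$\psi_T=O((\ln T)^{(1-\delta)/s'}/T)=O((\ln T)^{1/s}/T).$$

For 4), the blocks with $2^l\le\sqrt T$ belong to $\Lambda$, and their contribution to the three sums in (6.8) has mean $O(T^{-1/2})$. The other blocks contribute at most $9\sum_{2^l>\sqrt T}d_l^2$. By (6.12) and $\|\Pi_lg\|\le\|\Pi_l\hat g_T\|$, this is bounded by a deterministic quantity tending to 0. □

### 6.5 Proof of Proposition 5.1

Apply Lemma 6.3 with $g=0$, so that $d_l=\|\theta_l\|\le\|f\|$. Since $2^l/T>1$ outside $\Lambda$, (6.7) and (6.11) show that the three sums in (6.8) have mean $O(R_T(f))$. Let $\tilde f_T$ be obtained by applying Lemma 6.1 to $(h_{T/3})$. As $R_{T/c}(f)\le cR_T(f)$ for $c\ge1$, its MISE is $O(R_T(f))$.

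We finish with a step of Hodges type. Call $J\subset\{0,\dots,\lfloor T\rfloor\}$ *eligible* if $T\|\tilde f_T-f_{T,J}\|^2\le v_T$. Put $f_T^*=f_{T,J}$ for an eligible $J$ of least cardinality, and $f_T^*=\tilde f_T$ if there is none. In all cases $T\|f_T^*-\tilde f_T\|^2\le v_T$, which completes the proof of 1).

Now let $f\in\mathcal F_0$ and
$$W_T=T\|\tilde f_T-f\|^2+T\|f_{T,J(f)}-f\|^2.$$
We claim that
$$\lim_{y\to\infty}\limsup_{T\to\infty}\mathrm E(W_T-y)_+=0.\tag{6.13}$$
It suffices to check this for each of the two terms. For the first, it follows from (6.2), because $R_T(f)=O(1/T)$.

The second term equals $\sum_{j\in J(f)}T\nu_T(e_j)^2$. By dominated convergence,
$$T\,\mathrm E\,\nu_T(e_j)^2\to\sigma_j^2:=2\int_0^\infty\operatorname{Cov}(e_j(X_0),e_j(X_u))\,du.\tag{6.14}$$
A bounded stationary sequence with summable strong mixing coefficients satisfies the central limit theorem, possibly with a degenerate limit (Ibragimov, 1962). Applied to the integrals of $e_j(X_t)$ over unit intervals, this shows that $\sqrt T\nu_T(e_j)$ converges in law to $N(0,\sigma_j^2)$. Together with (6.14), it gives asymptotic uniform integrability of $T\nu_T(e_j)^2$, and (6.13) follows.

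Suppose that $2W_T\le v_T$ and that $T$ is large. Then $J(f)$ is eligible. Moreover, every eligible $J$ satisfies
$$\|f_{T,J}-f\|\le2(v_T/T)^{1/2}<\min_{j\in J(f)}|a_j|,$$
so it contains $J(f)$. Thus $f_T^*=f_{T,J(f)}$.

If instead $2W_T>v_T$, then $T\|f_T^*-f_{T,J(f)}\|^2\le2v_T+4W_T\le8W_T$. Hence, by (6.13),
$$T\,\mathrm E\|f_T^*-f_{T,J(f)}\|^2\le8\,\mathrm E\big(W_T\mathbf 1_{\{2W_T>v_T\}}\big)\le16\,\mathrm E(W_T-v_T/4)_+\to0.$$
Combined with (6.14), this proves (5.1). □

## References

Ammous, S., Dedecker, J. and Duval, C. (2023). Adaptive directional estimator of the density in $\mathbb R^d$ for independent and mixing sequences, arXiv:2305.13572.

Aubin, J.-B. (2006). Comportement asymptotique d'estimateurs de la densité par projection tronqués, *C. R. Acad. Sci. Paris Ser. I*, 342, 873-876.

Biau, G. and Devroye, L. (2005). Density estimation by the penalized combinatorial method, *J. Multivariate Anal.*, 94, 196-208.

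Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators, *Ann. Inst. H. Poincaré Probab. Statist.*, 42, 273-325.

Bosq, D. (2002). Estimation localement suroptimale et adaptative de la densité, *C. R. Acad. Sci. Paris Ser. I*, 334, 591-595.

Bosq, D. and Blanke, D. (2004). Local superefficiency of data-driven projection density estimators in continuous time, *SORT*, 28, 37-54.

Bradley, R.C. (2005). Basic properties of strong mixing conditions. A survey and some open questions, *Probab. Surveys*, 2, 107-144.

Chérief-Abdellatif, B.-E. and Alquier, P. (2022). Finite sample properties of parametric MMD estimation: robustness to misspecification and dependence, *Bernoulli*, 28, 181-213.

Comte, F. and Merlevède, F. (2002). Adaptive estimation of the stationary density of discrete and continuous time mixing processes, *ESAIM Probab. Statist.*, 6, 211-238.

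Comte, F. and Merlevède, F. (2005). Super optimal rates for nonparametric density estimation via projection estimators, *Stochastic Process. Appl.*, 115, 797-826.

Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables, *Ann. Probab.*, 10, 689-701.

Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing, *Ann. Statist.*, 22, 106-117.

Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes, *Ann. Inst. H. Poincaré Probab. Statist.*, 30, 63-82.

Hall, P., Kerkyacharian, G. and Picard, D. (1998). Block threshold rules for curve estimation using kernel and wavelet methods, *Ann. Statist.*, 26, 922-942.

Ibragimov, I.A. (1962). Some limit theorems for stationary processes, *Theory Probab. Appl.*, 7, 349-382.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions, *Ann. Statist.*, 1, 38-53.

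Lecestre, A. (2023). Robust estimation for ergodic Markovian processes, arXiv:2307.03666.

Lerasle, M. (2011). Optimal model selection for density estimation of stationary data under various mixing conditions, *Ann. Statist.*, 39, 1852-1877.

Lerasle, M. and Oliveira, R.I. (2011). Robust empirical mean estimators, arXiv:1112.3914.

Lovas, A. and Tukora, M. (2026). Robust nonparametric methods for α-mixing sequences via median-of-means, arXiv:2610.15974.

Meyn, S.P. and Tweedie, R.L. (1993). *Markov Chains and Stochastic Stability*, Springer-Verlag, London.

Nemirovsky, A.S. and Yudin, D.B. (1983). *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York.

Shrotriya, S. and Neykov, M. (2022). Revisiting Le Cam's equation: exact minimax rates over convex density classes, arXiv:2210.11436.

Yang, Y. (2000). Mixing strategies for density estimation, *Ann. Statist.*, 28, 75-87.

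Yatracos, Y.G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy, *Ann. Statist.*, 13, 768-774.
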